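# On the *model-free* identifiability of independent cluster processes with unknown parents

Claude

*Autonomous unpublished manuscript*

## Abstract

In localization microscopy each molecule is recorded a random number of times, with random errors. Clusters in an image may therefore come from blinking or from the molecules themselves. We ask whether positions alone can separate the two when no part of the mechanism has a known form. The pattern is modeled as a stationary independent cluster process with a Poisson background, under three assumptions. The parents have a structure factor that tends to 1 at high frequency. The number of points per parent is at least one, is not always one, and has a finite third moment. The displacement law is symmetric, with a characteristic function that is analytic away from the origin.

We prove that, within this class, the law of the pattern determines the whole law of the parents, the count law, the displacement law and the background level. There is one exception: for Poisson parents, one-point clusters cannot be told from background. No mixing or separation of clusters is needed. With integrable cumulants up to order four, we also obtain an explicit formula for the pair correlation of the parents, and under further moment conditions a consistent estimator of its Fourier transform from one image. The formula uses four-point correlations. When the background is unknown, three-point correlations are not enough. We do not obtain rates of convergence.

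## Introduction

Single Molecule Localization Microscopy (SMLM) is widely used to decide whether membrane proteins form clusters, and to measure their size, number and content. Neither the shape of the clusters nor their arrangement is known in advance, so methods that avoid a specific model are attractive. Shivanandan, Unnikrishnan and Radenovic (1) examined two such methods, based on the $L$-function and on the Pair Correlation Function (PCF). They found that the first mixes cluster size with cluster density, and that the second has a shape-dependent bias. They also noted that the shape of the PCF identifies neither the cluster model nor the background. This leaves a basic question: is the information absent from the point pattern, or only from these summaries?

Blinking makes the question harder. A single molecule produces a cluster of localizations (2), and this adds a term to the PCF that resembles true clustering (3, 4). Existing remedies bring in further information. Some vary the labeling density (5). Others use the times of the localizations (6–8), or assume a parametric model for the proteins (3, 9). The closest to our setting is that of Jensen, Williamson and Hahn (7). They leave the protein process unspecified, but use time stamps, a kinetic model and the reported localization uncertainties. Our model is the spatial part of theirs.

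In spatial statistics, PCFs of cluster processes with general parents have been computed (10), and failures of parametric fitting have been analyzed (11). Recent identification results concern Poisson parents. The parent intensity can be recovered from the PCF given a shape constant and a relation between count and scale (12), and the bispectrum can detect the orientation of clusters (13). In deconvolution, Kotlarski's lemma (14) and its extensions (15, 16) identify an unknown error law from repeated measurements. They require knowing which measurements belong to the same object, and a point pattern does not give this grouping.

In this work we show that the grouping is unnecessary. Under the qualitative assumptions (A1)–(A3) below, a stationary pattern has at most one representation as an independent cluster process, apart from the Poisson ambiguity in the background (Theorem 1). Applying the theorem twice identifies true protein clusters underneath the blinking (Corollary 1). For parents with integrable cumulants and an unknown background, we then show that four is exactly the order of correlation needed to identify the true PCF and the displacement law (Theorems 2 and 3).

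Several ideas in the proofs have earlier sources. Overcounting is represented as a blurred delta function in (3, 4). Higher-order spectra are a classical tool in blind deconvolution (17). Extracting the diagonal part of a second functional derivative with oscillating test functions is the idea behind the Lévy Laplacian (18), and our fourth-order formula resembles intensity interferometry (19). The new point is that this diagonal part can be extracted through an *unknown* blur, and that it then determines the blur.

## Materials and Methods

### Background definitions

We work in $\mathbb R^d$, $d\ge1$, and write $\hat p(\xi)=\int e^{-i\xi\cdot x}p(x)\,dx$. For a point process $Z$, $Z(p)$ is the sum of $p$ over its points. The symbol $\sum^{\ne}$ denotes a sum over ordered tuples with distinct indices. General background can be found in (20).

A *model* $(X,N,f,\nu)$ generates a pattern $Y$ as follows. The parents form a stationary simple point process $X$ of intensity $\kappa\in(0,\infty)$. Each parent receives an independent copy of $N$ as its number of offspring. The offspring are displaced from their parent independently, with law $f$. An independent Poisson background of intensity $\nu\ge0$ is added. Only the unlabeled union $Y$ of offspring and background is observed.

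In SMLM, $X$ is the set of molecules, $N$ is the number of localizations per molecule, and $f$ is the error law. For Poisson $X$, this is the Neyman–Scott model used in (1). We put
$$a_k=\kappa\,\mathsf E[N(N-1)\cdots(N-k+1)],\qquad \rho=a_1+\nu .$$

### Assumptions

Let $\alpha$ be the second factorial moment measure of $X$. When $X$ has a PCF $g$, this measure has density $\kappa^2g(x-y)$.

**(A1)** The measure $\alpha$ is locally finite. There are a constant $s$ and a locally integrable function $H$, with $H(\xi)\to0$ as $|\xi|\to\infty$, such that for Schwartz functions $p,q$,
$$\int p(x)\overline{q(y)}\,\alpha(dx,dy)=s\,\hat p(0)\overline{\hat q(0)}+\frac{\kappa^2}{(2\pi)^d}\int\hat p\,\overline{\hat q}\,H\,d\xi .\tag{1}$$

**(A2)** $N\ge1$, $\mathsf P(N\ge2)>0$ and $\mathsf EN^3<\infty$.

**(A3)** The law $f$ is invariant under $x\mapsto-x$, and $\hat f$ is real analytic on $\mathbb R^d\setminus\{0\}$.

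Assumption (A1) says that the structure factor $1+\kappa H$ exists and tends to 1. It restricts second-order properties only. It holds whenever $g-1$ is integrable, and $H$ is then the transform of $g-1$. It also holds when $g-1$ differs by an integrable function from a power law $C|x|^{-\beta}$, $0<\beta<d$.

Assumption (A3) holds for every symmetric law with an exponential moment, and for every scale mixture of a centered Gaussian. It therefore covers the disk, Gaussian, Cauchy and variance Gamma shapes. Zeros of $\hat f$ are allowed.

**Effect of undetected molecules.** If $N$ can vanish, delete the parents without offspring and condition $N$ to be positive. This thins $X$ independently, and leaves $Y$, the $a_k$ and all normalized correlation functions of $X$ unchanged. So $N\ge1$ is a convention: $X$ consists of the molecules detected at least once.

### Theoretical expressions for higher-order spectra

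We say that $X$ has *integrable cumulants up to order $k$* if, for $2\le n\le k$, its $n$th factorial cumulant measure has a density $\kappa^nh_n(x_1-x_n,\dots,x_{n-1}-x_n)$ with $h_n\in L^1$. For frequencies with sum zero, set $H_n(\xi_1,\dots,\xi_n)=\hat h_n(\xi_1,\dots,\xi_{n-1})$, and let $H_1=1$. Thus $h_2=g-1$ and $H_2(\xi,-\xi)=H(\xi)$.

Suppose also that $\mathsf EN^k<\infty$. Let $B_k$ be the transform of the reduced $k$th factorial cumulant measure of $Y$. The generating functional of a cluster process is the composition of those of the parents and of the clusters (20). Comparing terms of order $k\ge2$ in its logarithm gives
$$B_k(\xi_1,\dots,\xi_k)=\prod_{j=1}^k\hat f(\xi_j)\sum_{\pi}H_{|\pi|}\big((\xi_J)_{J\in\pi}\big)\prod_{J\in\pi}a_{|J|}.\tag{2}$$
Here $\pi$ runs over the partitions of $\{1,\dots,k\}$, and $\xi_J=\sum_{j\in J}\xi_j$. A block of $\pi$ represents points with a common parent. The background does not contribute. In particular,
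$$B_2(\xi):=B_2(\xi,-\xi)=|\hat f(\xi)|^2A(\xi),\qquad A:=a_2+a_1^2H .\tag{3}$$
We use the notation $A$ for every model satisfying (A1) and (A2).

## Results

### Identification from the law of the pattern

**Theorem 1.** *Let $(X,N,f,\nu)$ and $(X',N',f',\nu')$ satisfy (A1)–(A3) and generate patterns with the same law. Then $f=f'$,*
$$\kappa\mathsf P(N=n)=\kappa'\mathsf P(N'=n)\quad(n\ge2),\qquad \kappa\mathsf P(N=1)+\nu=\kappa'\mathsf P(N'=1)+\nu'.\tag{4}$$
*If $X$ is not a Poisson process, or if $\nu=\nu'$, then*
$$X\overset d=X',\qquad N\overset d=N',\qquad \nu=\nu'.$$
*If $X$ is a Poisson process, then so is $X'$.*

For Poisson parents, $f$ and the quantities in Eq. 4 determine the law of $Y$, so the exception is real and is described exactly. If $Y$ is ergodic, one infinite realization determines its law almost surely, and hence everything identified by the theorem.

The proof is in the Appendix, and its outline is as follows. At high frequency the pair spectrum sees only pairs with a common parent, so $\hat f'/\hat f$ is asymptotically constant up to sign. Oscillating test functions then select sibling pairs in both models at once. Correlating one sibling pair with another identifies $H$. Correlating a sibling pair with a single point gives a second equation for $\hat f'/\hat f$, which together with the pair spectrum forces $f=f'$. The rest is a deconvolution with a common kernel.

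**Role of the assumptions.** The condition $\mathsf P(N\ge2)>0$ cannot be dropped, because a simple pattern is its own parent process with $N\equiv1$ and $f=\delta_0$. In this sense it is the blinking that makes identification possible.

The condition $H\to0$ cannot be dropped either. Take a Poisson process $X_0$, a centered Gaussian law $f_0$ and a vector $z\ne0$. In one model, use parents $X_0$, Poisson counts of mean 2 and the displacement law $f_0*(\delta_z+\delta_{-z})/2$. In the other, use parents $(X_0+z)\cup(X_0-z)$, Poisson counts of mean 1 and the law $f_0$. Given $X_0$, the two patterns are Poisson with the same intensity function. After empty clusters are deleted, the only assumption that fails is $H\to0$ in the second model.

**Case of true clusters observed through blinking.** The molecules may themselves form clusters, with an unknown shape, an unknown arrangement and a monomer fraction.

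**Corollary 1.** *Let $X$ be generated by a model $(X_0,N_0,f_0,\nu_0)$ that satisfies (A1)–(A3), with $f_0$ absolutely continuous. Let $Y$ be generated by $(X,N,f,\nu)$, where $N$ and $f$ satisfy (A2) and (A3). Within this class, the law of $Y$ determines $f$, $\nu$, $f_0$ and the laws of $N$ and $X$. If $X_0$ is not Poisson, or if $\nu_0$ is known, it also determines $\nu_0$ and the laws of $X_0$ and $N_0$.*

*Proof.* The process $X$ is simple. By Eq. 6 in the Appendix it satisfies Eq. 1 with $H=\hat f_0^{\,2}A_0/\kappa^2$. This function tends to zero and does not vanish almost everywhere. So $X$ satisfies (A1) and is not Poisson. Apply Theorem 1 to $Y$, and then to $X$. □

### Estimation based on four-point correlations

Define
$$T(\eta,\zeta)=\frac{B_4(\eta,-\eta,\zeta,-\zeta)}{B_2(\eta)B_2(\zeta)} .$$
By Eq. 2, the displacement law cancels from this ratio.

**Theorem 2.** *Suppose that $X$ has integrable cumulants up to order four, that $\mathsf EN^4<\infty$ and $\mathsf P(N\ge2)>0$, and that $\hat f\ne0$ on a dense set.*

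*(a) For every $\xi$,*
$$H(\xi)=\lim_{|\eta|\to\infty}\big[T(\eta,\eta+\xi)-T(\eta,2\eta)\big],\tag{5}$$
*where the limit is taken over those $\eta$ for which both ratios are defined.*

*(b) Among such models satisfying (A3), the functions $B_2,B_3,B_4$ also determine $f$.*

*(c) Suppose in addition that $X$ has integrable cumulants up to order eight, that $\mathsf EN^8<\infty$, and that $f,|h_2|,|h_3|,|h_4|$ have finite moments of some positive order. Then the estimator $\tilde H(\xi)$ defined below, computed from $Y\cap[0,L)^d$, converges in probability to $H(\xi)$ as $L\to\infty$, for each fixed $\xi$.*

*Proof of (a).* Since $A\to a_2>0$, the admissible $\eta$ form an open set that is dense outside a ball. By the Riemann–Lebesgue lemma, a partition in Eq. 2 contributes to the limit only if all its block sums stay bounded.

For $(\eta,-\eta,\eta+\xi,-\eta-\xi)$, these partitions are $\{1234\}$, $\{12\}\{34\}$ and $\{14\}\{23\}$. Hence
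$$T(\eta,\eta+\xi)\to a_4/a_2^2+H(0)+H(\xi).$$
For $(\eta,-\eta,2\eta,-2\eta)$ only the first two remain, so $T(\eta,2\eta)\to a_4/a_2^2+H(0)$. Subtracting gives Eq. 5. □

Thus Eq. 5 gives the transform of the true $g-1$ in terms of observable quantities alone. Parts (b) and (c) are proved in the Appendix.

**The estimator.** Tile $[0,L)^d$ by $m$ equal cubes of side $M\sim\log L$. Fix frequencies $\xi_1,\dots,\xi_k$ with sum zero. For each nonempty $J\subset\{1,\dots,k\}$, compute in each cube
$$\sum\nolimits^{\ne}\exp\Big(-i\sum_{j\in J}\xi_j\cdot y_j\Big),$$
with positions measured from the corner of that cube, and average over the cubes. Insert these averages in the formula expressing a cumulant in terms of moments, and divide by $M^d$. This defines $\tilde B_k$, and hence $\tilde T$.

Fix an enumeration of $\mathbb Q^d$. Among its first $\lfloor M\rfloor$ elements, keep those $\eta$ for which $|\tilde B_2|\ge1/\log M$ at each of $\eta$, $\eta+\xi$ and $2\eta$. Choose one of largest norm and put $\tilde H(\xi)=\tilde T(\eta,\eta+\xi)-\tilde T(\eta,2\eta)$. If none is kept, put $\tilde H(\xi)=0$.

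### Three-point correlations are not sufficient

**Theorem 3.** *There are two models, with possibly different background levels, that satisfy (A1)–(A3) and all the assumptions of Theorem 2, and have the following property. Their patterns have the same factorial moment measures of orders one, two and three, but their parent PCFs differ and their displacement laws differ.*

The construction is in the Appendix. It shows that no function of the intensity, the PCF and the three-point correlation can recover either quantity throughout this class.

## Discussion

The ambiguities found in (1) belong largely to the summaries used. Under (A1)–(A3), the pattern determines the cluster shape. Outside the Poisson ambiguity, it also determines the number of clusters per unit area, the distribution of points per cluster and the clustered fraction. This holds however strongly the clusters overlap.

Identifiability does not imply good precision. Replace each point of a Poisson parent process by two points with a very small Gaussian separation. The pattern is then close in law to one with half as many parents and counts $N_1+N_2$, where $N_1,N_2$ are independent copies of $N$. So the inverse map in Theorem 1 is discontinuous, and uniform error bounds would need quantitative assumptions. Eq. 5 also uses frequencies at which $\hat f$ may be very small. We have proved consistency only for $H$, without a rate, and have not tested the estimator on data.

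The independence built into the model is used throughout. Drift, errors that share a random scale within a molecule, and blinking that depends on the local environment are not covered. We do not know how far the analyticity in (A3) can be weakened.

## Appendix

### Preliminaries

Let $Z$ consist of $N_x$ coincident particles at each $x\in X$, together with an independent Poisson process of intensity $\nu$. Label the particles $z_j$. Displacing all of them independently with law $f$ produces the law of $Y$, because displacement preserves a stationary Poisson process. Until the end of the proof of Theorem 1, its hypotheses are in force, and primes refer to the second model.

Pairs of particles at distinct sites have mean measure $\gamma=(\mathsf EN)^2\alpha+(\nu^2+2\nu a_1)\,dx\,dy$. Pairs at the same site have intensity $a_2$. By Eq. 1, for a constant $s_Z$,
$$\mathsf E\sum\nolimits^{\ne}p(z_j)\overline{q(z_k)}=s_Z\,\hat p(0)\overline{\hat q(0)}+(2\pi)^{-d}\int\hat p\,\overline{\hat q}\,A\,d\xi .\tag{6}$$
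The same formula gives $\int p\otimes\bar q\,d\gamma$ if $A$ is replaced by $a_1^2H$. It holds for $Y$ if $A$ is replaced by $\hat f^2A$.

It follows that $\mathsf E|Z(p)|^2=\int|\hat p|^2d\omega$, where $\omega=s_Z\delta_0+(2\pi)^{-d}(\rho+A)\,d\xi$. This measure is locally finite and has a bounded density outside some ball $B_0$ about the origin. Put
$$\|p\|_*=(\mathsf E|Z(p)|^2)^{1/2}+\|p\|_2 .$$
Then
$$\|p\|_*\le C(\|p\|_1+\|p\|_2),\qquad\text{and}\qquad \|p\|_*\le C\|p\|_2\ \text{ if }\hat p=0\text{ on }B_0 .\tag{7}$$
By approximation, these formulas and Eq. 1 extend to $L^1\cap L^2$.

By (A3), the open set $O=\{\hat f\ne0\}$ has full Lebesgue measure, and it contains the origin. Put $\varphi=\hat f'/\hat f$ on $O$, and $c=(a_2/a_2')^{1/2}$. Equality of the second factorial moment measures of the two patterns gives
$$A=\varphi^2A'\quad\text{a.e.}\tag{8}$$

**Lemma 0.1.** *For every $R>0$ there are signs $\varepsilon(\eta)$ such that $\sup_{O\cap B(\eta,R)}|\varphi-\varepsilon(\eta)c|\to0$ as $|\eta|\to\infty$.*

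*Proof.* By Eq. 8, (A1) and continuity, $|\varphi|\to c$ at infinity in $O$. Take a ball $B(\eta,R)$ so distant that it avoids the origin and $c/2\le|\varphi|\le2c$ on its intersection with $O$. Join two points of this intersection by a segment. Along the segment, $\varphi$ is a bounded quotient of analytic functions of one variable, so its singularities are removable. The extension is real, continuous and of modulus at least $c/2$. Hence $\varphi$ has the same sign at both ends. □

### Weighted generating functionals

Let $\mathcal T$ be the space of bounded integrable complex Borel functions. Let $\mathcal U$ consist of the real $u\in\mathcal T$ with $\sup u<1/2$ and $\inf_Ku>0$ for every compact $K$. Convolution with $f$ preserves both classes.

A *weight* is a bounded Borel function $W$ on $(\mathbb R^d)^\ell$ with compact support, where $\ell\ge0$. For $v\in\mathcal U$, define
$$G_W(v)=\mathsf E\sum\nolimits^{\ne}_{I=(j_1,\dots,j_\ell)}W(z_I)\,\Pi_I,\qquad \Pi_I=\prod_{j\notin I}(1-v(z_j)).$$
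The same formula defines $G_{W\otimes p}$ and $G_{W\otimes p\otimes q}$ for $p,q\in\mathcal T$.

We say that $W$ is *matched with factor $t$* if
$$G_W(f*u)=t\,G'_W(f'*u)\qquad\text{for all }u\in\mathcal U .$$
The weight $W=1$, with $\ell=0$, is matched with factor 1, since $G_1(f*u)=\mathsf E\prod_{y\in Y}(1-u(y))$.

**Lemma 0.2.** *Let $W$ be a weight.*

*(i) For $v\in\mathcal U$ there is a constant $C$ such that, for all $p,q\in\mathcal T$,*
$$|G_{W\otimes p}(v)|\le C\|p\|_*,\qquad |G_{W\otimes p\otimes q}(v)|\le C\|p\|_*\|q\|_* .$$

*(ii) If $W$ is matched with factor $t$, then for $u\in\mathcal U$ and $w_1,w_2\in\mathcal T$,*
$$G_{W\otimes(f*w_1)\otimes(f*w_2)}(f*u)=t\,G'_{W\otimes(f'*w_1)\otimes(f'*w_2)}(f'*u).$$
*The corresponding identity with $w_1$ alone also holds.*

*Proof.* Choose a compact $K$ with $\operatorname{supp}W\subset K^\ell$, and let $\delta=\inf_Kv>0$. Then
$$\sum\nolimits^{\ne}_I|W(z_I)|\,\Pi_I\le\|W\|_\infty\,(2Z(K))^\ell(1-\delta)^{Z(K)}\le C,\tag{9}$$
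with a deterministic constant. This bound is the reason that second moments of $X$ suffice.

Omitting one more factor multiplies $\Pi_I$ by at most 2. So the sums in (i) are dominated by $CZ(|p|)$ and $CZ(|p|)Z(|q|)$, which are integrable by Eq. 7.

Write $\tilde p=p/(1-v)$, and let $Z_I$ be $Z$ without the particles in $I$. For fixed $I$, the sums over one and over two further particles are
$$\Pi_I\,Z_I(\tilde p)\qquad\text{and}\qquad\Pi_I\big[Z_I(\tilde p)Z_I(\tilde q)-Z_I(\tilde p\tilde q)\big].$$
If $W(z_I)\ne0$, then
$$|Z_I(\tilde p)|\le|Z(p)|+2Z\big(|p|(v+1_K)\big),\qquad |Z_I(\tilde p\tilde q)|\le4Z(|pq|).$$
Since $v+1_K\in L^2\cap L^\infty$, the function $|p|(v+1_K)$ has $L^1$ and $L^2$ norms at most $C\|p\|_2$. Also $\mathsf EZ(|pq|)\le\rho\|p\|_2\|q\|_2$. Part (i) now follows from Eqs. 7 and 9 and the Cauchy–Schwarz inequality.

For (ii), first take $w_1,w_2\ge0$. Apply the matching identity to $u+\tau_1w_1+\tau_2w_2$, which lies in $\mathcal U$ for small $\tau_1,\tau_2\ge0$, and take right derivatives at zero. The domination above is uniform in $\tau_1,\tau_2$, so we may differentiate under the expectation. The general case follows by linearity. □

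For a function $b$, write $\Delta_b(x,y)=b(x)1\{x=y\}$. This weight selects pairs with a common parent.

**Lemma 0.3.** *If $W$ is matched with factor $t$, and $b$ is a bounded Borel function with compact support, then $W\otimes\Delta_b$ is matched with factor $tc^2$.*

*Proof.* Fix $u\in\mathcal U$, and put $v=f*u$ and $v'=f'*u$. Let $\theta$ be a real Schwartz function with $\operatorname{supp}\hat\theta\subset B(0,R)$, and put $p(x)=e^{i\eta\cdot x}\theta(x)$.

For large $|\eta|$, choose $\chi\in C_c^\infty(O)$ with $0\le\chi\le1$ and $\|(1-\chi)\hat p\|_2\le1/|\eta|$. Define a Schwartz function $w$ by $\hat w=\chi\hat p/\hat f$. The transforms of $f*w$ and $f'*w$ are $\chi\hat p$ and $\varphi\chi\hat p$. By Lemma 0.1,
$$\|f*w-p\|_2\to0,\qquad\|f'*w-\varepsilon(\eta)c\,p\|_2\to0 .$$
All these functions have transforms supported in $B(\eta,R)$. By Eq. 7, the convergence therefore holds in the norms $\|\cdot\|_*$ of both models, and $p$ stays bounded in these norms. Lemma 0.2, with $w_1=w$ and $w_2=\bar w$, gives
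$$G_{W\otimes p\otimes\bar p}(v)=tc^2\,G'_{W\otimes p\otimes\bar p}(v')+o(1).\tag{10}$$

Split the left side according to whether the last two particles occupy the same site. The same-site part is $G_{W\otimes\Delta_{\theta^2}}(v)$, which does not depend on $\eta$. By Eq. 9 and the Radon–Nikodym theorem, the other part is
$$\int e^{i\eta\cdot(x-y)}F(x,y)\,\gamma(dx,dy),\tag{11}$$
where $F$ does not depend on $\eta$ and $|F|\le C|\theta\otimes\theta|$. In particular, $F\in L^1(\gamma)$.

We claim that the integral in Eq. 11 tends to zero for every $F\in L^1(\gamma)$. First let $F=p_1\otimes\bar p_2$ with $\hat p_1,\hat p_2\in C_c^\infty$. For large $|\eta|$ the integral equals
$$a_1^2(2\pi)^{-d}\int\hat p_1(\xi)\overline{\hat p_2(\xi)}\,H(\xi+\eta)\,d\xi,$$
which tends to zero by (A1). Such products span a dense subspace of the Schwartz space. The measure $\gamma$ is uniformly bounded on unit cubes, by stationarity and Cauchy–Schwarz, so this span is also dense in $L^1(\gamma)$. The integral is bounded by $\|F\|_{L^1(\gamma)}$, and the claim follows.

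The same argument applies to the second model. Letting $|\eta|\to\infty$ in Eq. 10 and polarizing, we obtain
$$G_{W\otimes\Delta_{\theta_1\theta_2}}(v)=tc^2\,G'_{W\otimes\Delta_{\theta_1\theta_2}}(v')$$
for all Schwartz functions $\theta_1,\theta_2$ with compactly supported transforms. By Eq. 9, both sides are bounded by $C\|\theta_1\theta_2\|_1$. The identity therefore extends to $\theta_1,\theta_2\in L^2$. Take $\theta_1=b$ and $\theta_2=1_{\operatorname{supp}b}$. □

### Proof of Theorem 1

**Step 1: $H=H'$.** By two applications of Lemma 0.3, $\Delta_{b_1}\otimes\Delta_{b_2}$ is matched with factor $c^4$. Let $b_1,b_2$ be indicators of disjoint bounded Borel sets. Replace $u$ by $\tau u$ and let $\tau\downarrow0$. Monotone convergence gives
$$(a_2/\kappa)^2\int b_1\otimes b_2\,d\alpha=c^4(a_2'/\kappa')^2\int b_1\otimes b_2\,d\alpha' .$$
Since $a_2=c^2a_2'$, the measures $\alpha/\kappa^2$ and $\alpha'/\kappa'^2$ agree off the diagonal. Neither charges the diagonal, because the parent processes are simple. By Eq. 1, $H=H'$ a.e.

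**Step 2: a second equation for $\varphi$.** Let $b,w\in C_c^\infty$ be nonnegative. The weight $\Delta_b$ is matched with factor $c^2$. Apply Lemma 0.2(ii) with the single function $w$, and let $u\downarrow0$ as in Step 1. With $p=f*w$, the left side tends to
$$a_3\int bp+\frac{a_2a_1}{\kappa^2}\int b\otimes p\,d\alpha+a_2\nu\int b\int p .$$
The three terms correspond to a third particle at the same parent, at another parent, or in the background. The right side tends to $c^2$ times the corresponding primed expression.

By linearity, the identity holds for all $b,w\in C_c^\infty$. Use Eq. 1 and Plancherel's theorem, and compare the absolutely continuous parts of the two spectral measures. This gives
$$\hat f\,(a_3+a_2a_1H)=c^2\hat f'\,(a_3'+a_2'a_1'H)\quad\text{a.e.}$$
Put $\mu=a_3/a_2$ and $\mu'=a_3'/a_2'$. Together with Eq. 8, we have, almost everywhere,
$$\mu+a_1H=\varphi\,(\mu'+a_1'H),\qquad a_2+a_1^2H=\varphi^2\,(a_2'+a_1'^2H).\tag{12}$$

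**Step 3: $f=f'$.** Eliminating $\varphi$ from Eq. 12 gives $P(H)=0$ a.e., where
$$P(x)=(\mu+a_1x)^2(a_2'+a_1'^2x)-(\mu'+a_1'x)^2(a_2+a_1^2x).$$

Suppose that $P$ is not the zero polynomial. Then $H$ takes values in a finite set a.e. Since $H\to0$, it vanishes a.e. outside a ball, and $\varphi^2=c^2$ a.e. there.

Suppose instead that $P\equiv0$. Then the two cubics in its definition have the same roots, with multiplicities. A cubic has at most one multiple root, so $\mu/a_1=\mu'/a_1'$. The remaining roots give $a_2/a_1^2=a_2'/a_1'^2$. Hence $\varphi^2=a_1^2/a_1'^2$ a.e. outside a ball.

In both cases $\hat f'^2=C\hat f^2$ outside a ball, for some constant $C$. By analyticity this holds on every component of $\mathbb R^d\setminus\{0\}$, and continuity at the origin gives $C=1$. Both transforms are positive near the origin, so they agree there. By analyticity again, they agree everywhere.

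**Step 4: $Z\overset d=Z'$.** Fix $b\in C_c^\infty$ with $0\le b\le1/4$. Choose $\chi_n\in C_c^\infty(O)$ with $0\le\chi_n\le1$ and $\chi_n\to1$ on $O$.

We use Wiener's lemma (21): if the transform of an integrable function has no zero on a compact set, then its reciprocal agrees on that set with the transform of an integrable function. Applied to a smooth cutoff of $\hat f$, it shows that $\chi_n\hat b/\hat f$ is the transform of an integrable function $w_n$. This transform has compact support, so we may take $w_n\in\mathcal T$.

None of $\omega$, $\omega'$ and Lebesgue measure charges the complement of $O$. By dominated convergence, $\|f*w_n-b\|_*\to0$ in both models. By Lemma 0.2, if $W$ is matched with factor 1, then so is $W\otimes b$. By induction, every $b^{\otimes\ell}$ is matched with factor 1.

Let $v=f*u$ with $u\in\mathcal U$, and consider
$$\tau\longmapsto\mathsf E\prod_j\big(1-v(z_j)-\tau b(z_j)\big).$$
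Since $v$ is bounded away from zero on the support of $b$, all factors have modulus at most 1 for $\tau$ in a complex neighborhood of $[0,1]$. The function is therefore holomorphic there. Its $\ell$th derivative at zero is $(-1)^\ell G_{b^{\otimes\ell}}(v)$, so it is the same function in both models. Set $\tau=1$ and let $u\downarrow0$. Then $\mathsf E\prod_j(1-b(z_j))$ is the same for $Z$ and $Z'$.

Finally take $b=1-e^{-\tau\psi}$, with $\psi\in C_c^\infty$ nonnegative and $\tau>0$ small. The Laplace transforms of $Z(\psi)$ and $Z'(\psi)$ agree on an interval, and hence everywhere. So $Z$ and $Z'$ have the same Laplace functional and the same law.

**Step 5: parents and background.** Almost surely the background is simple and disjoint from $X$. Comparing the intensities of sites of each multiplicity in $Z$ and $Z'$ gives Eq. 4.

Put $\kappa_1=\kappa\mathsf P(N=1)$ and $\kappa_2=\kappa\mathsf P(N\ge2)$, so that $\kappa_2=\kappa_2'>0$. For continuous, compactly supported $b\ge0$ with small supremum, define
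$$\Lambda(b)=\log\mathsf E\prod_{x\in X}\big(1-b(x)/\kappa\big)+\int b .$$
As at the end of Step 4, $\Lambda$ and $\kappa$ determine the law of $X$. In particular, $\Lambda\equiv0$ exactly when $X$ is Poisson.

The multiple sites of $Z$ are an independent thinning of $X$. The logarithm of their generating functional at $1-b$ is $\Lambda(\kappa_2b)-\kappa_2\int b$. Hence $\Lambda=\Lambda'$, and $X$ is Poisson if and only if $X'$ is.

For the single sites, the corresponding expression is $\Lambda(\kappa_1b)-(\kappa_1+\nu)\int b$. With Eq. 4 this gives $\Lambda(\kappa_1b)=\Lambda(\kappa_1'b)$. If $\kappa_1\ne\kappa_1'$, let $\lambda\in[0,1)$ be the ratio of the smaller to the larger. Then $\Lambda(b)=\Lambda(\lambda^nb)\to0$ for all small $b$, so $X$ is Poisson.

Therefore $\kappa_1=\kappa_1'$ when $X$ is not Poisson. By Eq. 4 the same is true when $\nu=\nu'$. In either case $\kappa=\kappa'$, $\nu=\nu'$, $N\overset d=N'$ and $X\overset d=X'$. □

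### Proof of Theorem 2(b) and (c)

**(b)** Suppose two such models have the same $B_2,B_3,B_4$. Part (a) gives $H=H'$. Equality of $B_2$ gives Eq. 8, and hence Lemma 0.1. By Eq. 2, as $|\eta|\to\infty$,
$$B_3(\xi,\eta,-\xi-\eta)=\hat f(\xi)\hat f(\eta)\hat f(\eta+\xi)\,\big[a_3+a_2a_1H(\xi)+o(1)\big].$$
By Lemma 0.1, $\varphi(\eta)\varphi(\eta+\xi)\to c^2$. Equality of $B_3$ thus gives the first identity in Eq. 12, and Step 3 applies.

**(c)** Before Fourier transformation, Eq. 2 expresses the reduced factorial cumulant measures of $Y$ as finite sums of convolutions of finite measures. They therefore have finite total variation up to order eight. Up to order four, they have a finite moment of some order $\delta\in(0,1]$.

First replace each average over cubes by its expectation. The resulting value of $\tilde B_k$ is the Fourier integral defining $B_k$, with the extra factor
$$M^{-d}\,|Q\cap(Q-x_1)\cap\dots\cap(Q-x_{k-1})|,\qquad Q=[0,M)^d .$$
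This factor differs from 1 by at most $C(\max_j|x_j|/M)^\delta$. The error is thus $O(M^{-\delta})$, uniformly in the frequencies.

Next let $S_Q$ be one of the sums computed in a cube $Q$. Then $\mathsf E|S_Q|^2\le\mathsf E\,Y(Q)^8\le CM^{8d}$. For another cube $Q'$, the covariance of $S_Q$ and $S_{Q'}$ is a sum over partitions of at most eight indices, in which some block involves both cubes. Each term is a product of integrals against factorial cumulant measures. Every block contributes at most $CM^d$. For a block involving both cubes, this bound still holds after summing over $Q'$. Hence each average has variance at most $CM^{8d}/m$.

Only $O(M)$ tuples of frequencies are used, $\tilde B_k$ is a polynomial in the averages, and $m$ grows faster than every power of $M$. Chebyshev's inequality gives $\tilde B_k-B_k=O_{\mathsf P}(M^{-\delta})$, uniformly over these tuples. The functions $B_2$ and $B_4$ are bounded. So on the retained frequencies,
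$$\tilde T-T=O_{\mathsf P}(M^{-\delta}\log^4M)=o_{\mathsf P}(1).$$
There are rational $\eta$ of arbitrarily large norm with $B_2(\eta)B_2(\eta+\xi)B_2(2\eta)\ne0$. Each is retained with probability tending to 1. The selected frequency therefore tends to infinity in probability, and part (a) completes the proof. □

### Proof of Theorem 3

Fix a large integer $n$ and put $\mu=n-2$. Define functions of $\xi$ by
$$k=\tfrac14e^{-|\xi|^2/2},\qquad U=\frac{k}{1-k},\qquad \epsilon=\frac k\mu,\qquad\sigma=1+\epsilon,\qquad D=\frac{\mu+1}{\mu}U .$$
They satisfy $\sigma(1+U)=1+D$. A subscript $j$ on one of these functions, or on $V$ below, means evaluation at $\xi_j$, where $\xi_1+\xi_2+\xi_3=0$. Put
$$V=\sigma^2(1+U)-1=\epsilon+\sigma D,$$
$$\begin{aligned}F&=\sigma_1\sigma_2\sigma_3\Big(1+\sum_jD_j\Big)-1-\sum_jV_j\\&=\sum_{i<j}\epsilon_i\epsilon_j+\epsilon_1\epsilon_2\epsilon_3+\sum_j\sigma_jD_j\Big(\prod_{i\ne j}\sigma_i-1\Big).\end{aligned}$$
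The function $V$ is a power series in $k$ with nonnegative coefficients and no constant term. The function $F$ is such a series in $k_1,k_2,k_3$, and each of its monomials involves at least two of the variables. Both are therefore transforms of nonnegative integrable densities, namely Gaussian mixtures with all moments finite.

**Existence of the parents.** We claim that, for large $n$ and any $\kappa'>0$, there is a parent process of intensity $\kappa'$ with $\kappa'H'=V$ and $\kappa'^2H_3'=F$.

Write $\preceq$ for the coefficientwise order of power series in $k$. We have
$$\epsilon\preceq U/\mu,\qquad\epsilon U\preceq U/\mu,\qquad D\preceq2U,\qquad\epsilon(0)\le1/\mu,\qquad D(0)\le1 .$$
Expand each $\sigma$ in $F(\xi,-\xi,0)$ as $1+\epsilon$. Every term contains at least one factor $\epsilon$, at most one factor $D$, and at least one factor evaluated at $\pm\xi$. Hence $F(\xi,-\xi,0)\preceq CU/\mu$ with an absolute constant $C$. For large $n$ it follows that $F(\xi,-\xi,0)\preceq U\preceq V$, and also that $V(0)\le1$.

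Now superpose three independent stationary Poisson processes:

- triples, whose reduced measure of ordered triples has transform $\kappa'F$;
- pairs, whose reduced measure of ordered pairs has transform $\kappa'[V(\xi)-F(\xi,-\xi,0)]$;
- single points, of intensity $\kappa'[1-V(0)+F(0,0,0)/2]$.

These measures are nonnegative and invariant under permutation of the points. The factorial cumulant measures of a Poisson cluster process count ordered tuples within clusters. The superposition therefore has intensity $\kappa'$ and the required $H'$ and $H_3'$. Its higher factorial cumulants vanish.

**The two models.** Let $f'$ be the standard Gaussian law, and let $f$ be the mixture of two Gaussians with $\hat f=\sigma\hat f'/\sigma(0)$.

In the first model take $\kappa=1$, $N\equiv n$, $H=(n-1)U/n$ and $H_3=0$. Poisson pairs and single points realize these parents, since $H(0)\le1$. Here $a_2=n(n-1)$, and Eq. 2 gives
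$$B_2=a_2\hat f^2(1+U),\qquad B_3=\mu a_2\Big(1+\sum_jD_j\Big)\prod_j\hat f(\xi_j).$$

In the second model take the parents constructed above, with $\kappa'=a_2/\mu^2$, and Poisson counts of mean $\mu/\sigma(0)$. Then
$$B_2'=\frac{a_2}{\sigma(0)^2}\hat f'^2(1+V),\qquad B_3'=\frac{\mu a_2}{\sigma(0)^3}\Big(1+\sum_jV_j+F\Big)\prod_j\hat f'(\xi_j).$$
By the definitions of $V$ and $F$, we have $B_2=B_2'$ and $B_3=B_3'$. Add a background to the model of lower intensity so that the intensities agree. The first three factorial moment measures are then equal.

The coefficient of $k$ is $(n-1)/n$ in $H$ and $(n-2)/(n-1)$ in $H'$, so the parent PCFs differ. Also $f\ne f'$. Finally, deleting the empty clusters of the second model ensures (A2), without changing its pattern or its parent PCF. □
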